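\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\title{Necessary and Sufficient Conditions in the Entropic Central Limit Theorem for Independent Sums with Bounded Variance Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

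\noindent\textbf{Abstract}
Consider partial sums of independent centered random vectors whose covariances tend to infinity and grow by at most a bounded factor at each step. We prove that the entropic central limit theorem holds if and only if one partial sum has finite entropy and the central limit theorem holds in total variation. We also give an equivalent condition on characteristic functions. No Poincar\'e inequality and no moment beyond the second is assumed. On the line, under a Lindeberg condition of iterated logarithm type, the Fourier condition reduces to pointwise decay, and we find the critical constant for this reduction.

\section{Introduction}

\begin{definition}
For a square integrable random vector $X$ in $\R^d$ with density $p$, the entropy is
$$h(X):=-\int p\ln p\in[-\infty,\infty).$$
If $X$ has no density we put $h(X)=-\infty$.
\end{definition}

\begin{definition}
Let $G$ be a standard Gaussian vector with density $\phi$, independent of all other variables. The relative entropy of $X$ with respect to $G$ is
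$$D(X):=-h(X)+\frac d2\ln(2\pi)+\frac12\E|X|^2 .$$
The total variation distance is $\TV(X,Y):=\sup_A|\PP(X\in A)-\PP(Y\in A)|$.
\end{definition}

Throughout, $X_1,X_2,\dots$ are independent, centered and square integrable. We write
$$T_n=X_1+\dots+X_n,\qquad \Sigma_n=\mathrm{Cov}(T_n),\qquad S_n=\Sigma_n^{-1/2}T_n,\qquad F_n(t)=\E e^{i\langle t,T_n\rangle}.$$
The notation $\Sigma_n\to\infty$ means that the least eigenvalue tends to infinity. When $d=1$ we put $\sigma_i^2=\V(X_i)$ and $s_n^2=\Sigma_n$. The entropic central limit theorem (CLT) is the statement $D(S_n)\to0$. By Pinsker's inequality,
\begin{equation}\label{pinsker}
2\,\TV(S_n,G)^2\le D(S_n),
\end{equation}
it implies the CLT in total variation.

The entropic approach began with Linnik (1959) \cite{Lin}. For i.i.d.\ summands, Prokhorov (1952) \cite{Pro} characterized the CLT in total variation, and Barron (1986) \cite{Bar} showed that $D(S_n)\to0$ exactly when some $h(T_m)$ is finite. Under a Poincar\'e inequality, rates were obtained by Ball, Barthe and Naor (2003) \cite{BBN}, Artstein et al.\ (2004) \cite{ABBN}, and Johnson and Barron (2004) \cite{JB}. Recently Deng, Wang and Xu (2026) \cite{DWX} and Maitre (2026) \cite{Mai} extended the rate of \cite{JB} to i.i.d.\ vectors, the latter with no dependence on the dimension.

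For general sequences of different laws, the results we know give sufficient conditions. Johnson (2000) \cite{Joh} adapted the entropy jump method of Carlen and Soffer (1991) \cite{CS}. Bobkov, Chistyakov and G\"otze (2014) \cite{BCG} assumed $\sup_iD(X_i/\sigma_i)<\infty$ and proved
\begin{equation}\label{bcg}
\TV(S_n,G)\le Cs_n^{-3}\sum_{i\le n}\E|X_i|^3,\qquad D(S_n)\le Cs_n^{-4}\sum_{i\le n}\E X_i^4 .
\end{equation}
Bobkov and Marsiglietti (2020) \cite{BM} studied an i.i.d.\ sum plus one continuous summand, and found a criterion for Bernoulli sums under integrability assumptions. Our starting point is Theorem 4.1 of Yao and Yuan (2024) \cite{YY}. It gives convergence along $n=2^k$ when the restricted Poincar\'e constants are bounded, $2^{-k}s^2_{2^k}$ has a positive limit, and the two halves of every $T_{2^k}$ have equal entropy.

We replace such hypotheses by a characterization. Assume only that $\Sigma_n\to\infty$ and that $\Sigma_{n+1}\preceq K\Sigma_n$ for some $K$ and all large $n$. Theorem \ref{main} shows that
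$$D(S_n)\to0\quad\Longleftrightarrow\quad \TV(S_n,G)\to0\ \text{ and }\ h(T_m)>-\infty\text{ for some }m.$$
On the right side, convergence in total variation may be replaced by weak convergence together with
\begin{equation}\label{F}
\sqrt{\det\Sigma_n}\int_{|t|\le L}|F_n(t)|^2\,dt\longrightarrow\pi^{d/2}\qquad\text{for every }L>0 .
\end{equation}
On the line we obtain four further results.
\begin{itemize}
\item The first equivalence fails for every strictly increasing variance sequence with unbounded ratios (Proposition \ref{sharp}).
\item The Lindeberg--Feller theorem has an entropic form (Corollary \ref{LF}).
\item The theorem of \cite{YY} holds along all $n$, without the equal entropy condition, and with its variance condition weakened to $s_n\to\infty$ (Corollary \ref{poin}).
\item Suppose the symmetrized summands satisfy a Lindeberg condition at level $cs_n/\sqrt{\ln\ln s_n}$. Then \eqref{F} can be replaced by pointwise decay of $F_n$ if $c<c_*=3.12\ldots$, and in general cannot if $c>c_*$ (Theorem \ref{lil}).
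\end{itemize}
All these results concern convergence; we give no rates.

The main step is the necessity of \eqref{F}. Integrals of $|F_n|^2$ occur in Gamkrelidze's necessary condition for the lattice local limit theorem; see the survey \cite{SW}. There the hypothesis is uniform convergence, which controls the $L^2$ norm directly. Here we start from $L^1$ convergence. We show that $L^1$ closeness to the Gaussian at all intermediate times forces an $L^q$ bound at the final time. The argument follows the pattern of the self-improvement lemmas of Gehring \cite{Geh} and Gurov and Reshetnyak \cite{GR}, and uses the maximal inequality of Rota \cite{Rot}.

\section{Norm Inequalities for Convolution}

We begin with a classical property of positive definite functions.

\begin{lemma}\label{pd}
Let $H\ge0$ be a characteristic function on $\R^d$. For every cube $I=t_0+[-a/2,a/2]^d$,
$$\int_IH\le2^d\int_{[-a,a]^d}H .$$
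\end{lemma}
\pf The function $w(t)=\prod_j(1-|t_j|/a)_+$ has Fourier transform $\hat w\ge0$. If $H$ is the characteristic function of $Y$, then
$$2^{-d}\int_IH\le\int H(t)w(t-t_0)\,dt=\E\big[e^{i\langle t_0,Y\rangle}\hat w(Y)\big]\le\E\hat w(Y)=\int Hw .$$
\e

For $\eta>0$ let $p_{n,\eta}$ be the density of $\Sigma_n^{-1/2}(T_n+\eta G)$. Condition \eqref{F} expresses $L^2$ convergence of these densities.

\begin{lemma}\label{L2}
Suppose that $\Sigma_n\to\infty$ and $S_n\to G$ weakly, and let $\eta>0$. Then \eqref{F} holds if and only if $\|p_{n,\eta}-\phi\|_2\to0$.
\end{lemma}
\pf Let $\rho_n$ be the measure $\sqrt{\det\Sigma_n}\,|F_n(t)|^2dt$. Then \eqref{F} says that $\rho_n\to\pi^{d/2}\delta_0$ vaguely. The Fourier transform of $p_{n,\eta}$ converges pointwise to that of $\phi$. Hence it converges in $L^2$ exactly when the norms converge, that is, when
\begin{equation}\label{norms}
\int e^{-\eta^2|t|^2}d\rho_n\to\pi^{d/2}.
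\end{equation}

If \eqref{F} holds, Lemma \ref{pd} bounds the $\rho_n$-measure of all unit cubes uniformly in $n$, and \eqref{norms} follows.

Conversely, assume \eqref{norms}. The measures $\rho_n$ are then uniformly bounded on each ball, and every vague limit point $\rho$ satisfies $\int e^{-\eta^2|t|^2}d\rho\le\pi^{d/2}$. Substituting $t=\Sigma_n^{-1/2}u$ and using Fatou's lemma gives $\liminf_n\rho_n(|t|\le L)\ge\pi^{d/2}$ for each $L>0$. Thus $\rho(\{0\})\ge\pi^{d/2}$, and so $\rho=\pi^{d/2}\delta_0$.
\e

The next inequality is our main tool. Its constants do not depend on the number of summands.

\begin{proposition}\label{RH}
Let $K\ge1$ and $1<q<\infty$. There are $\varepsilon_0>0$ and $C_0<\infty$, depending only on $d,K,q$, with the following property. Let $Y_0,\dots,Y_n$ be independent, centered, square integrable vectors in $\R^d$, where $Y_0$ is a nondegenerate Gaussian. Let $\Gamma_k$ be the covariance of $Y_0+\dots+Y_k$, and suppose that
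$$\Gamma_k\preceq K\Gamma_{k-1},\qquad \TV\big(Y_0+\dots+Y_k,\ \Gamma_k^{1/2}G\big)\le\varepsilon_0,\qquad 1\le k\le n.$$
Then the density $p$ of $\Gamma_n^{-1/2}(Y_0+\dots+Y_n)$ satisfies
\begin{equation}\label{RHeq}
\|p\|_q\le C_0 .
\end{equation}
\end{proposition}
\pf See Section \ref{secRH}. \e

\section{Entropy Jump under Gaussian Noise}

Convergence in $L^2$ gives convergence of entropy, by the following result.

\begin{theorem}[{\cite[Proposition 3.1]{BM}}]\label{BMthm}
Let $Z_n$ be random vectors in $\R^d$ with densities $u_n$. If $\E|Z_n|^2\to d$ and $\|u_n-\phi\|_2\to0$, then $h(Z_n)\to h(G)$.
\end{theorem}

To remove the noise $\eta G$, we need the entropy jump it causes to be small uniformly in $n$. This follows from two known facts: submodularity of entropy for sums (see \cite{Mad}), and continuity under Gaussian perturbation (see \cite{Bar}). We include the short proof.

\begin{lemma}\label{jump}
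Suppose $h(T_m)>-\infty$, and put $\omega(\eta)=h(T_m+\eta G)-h(T_m)$. Then $\omega(\eta)\to0$ as $\eta\to0$, and
$$0\le h(T_n+\eta G)-h(T_n)\le\omega(\eta),\qquad n\ge m .$$
\end{lemma}
\pf Since $h(T_n)\ge h(T_m)$, all these entropies are finite. The middle expression is the mutual information between $G$ and $T_n+\eta G$. It is nonincreasing in $n$ by the data processing inequality. As $\eta\to0$, the vector $T_m+\eta G$ converges to $T_m$ weakly, and the second moments converge. Weak lower semicontinuity of $D$ therefore gives $\limsup_{\eta\to0}\omega(\eta)\le0$.
\e

Let $\mathrm{sing}(T_m)$ denote the mass of the singular part of the law of $T_m$.

\begin{theorem}\label{suff}
Suppose that $\Sigma_n\to\infty$, that $S_n\to G$ weakly, and that \eqref{F} holds.
\begin{enumerate}[(i)]
\item If $h(T_m)>-\infty$ for some $m$, then $D(S_n)\to0$.
\item If $\mathrm{sing}(T_m)\to0$, then $\TV(S_n,G)\to0$.
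\end{enumerate}
\end{theorem}
\pf By Lemma \ref{L2}, $p_{n,\eta}\to\phi$ in $L^2$ for every $\eta>0$.

(i) For large $n$, Lemma \ref{jump} gives
$$D(S_n)=h(G)-h(S_n)\le h(G)-h\big(\Sigma_n^{-1/2}(T_n+\eta G)\big)+\omega(\eta).$$
By Theorem \ref{BMthm}, $\limsup_nD(S_n)\le\omega(\eta)$. Now let $\eta\to0$.

(ii) By Scheff\'e's lemma, $p_{n,\eta}\to\phi$ in $L^1$ as well. Convolution does not increase $\TV$, so for every $m$,
$$\limsup_n\TV(S_n,G)\le\limsup_n\TV(T_n,T_n+\eta G)\le\TV(T_m,T_m+\eta G).$$
Translation is continuous in $L^1$, so the upper limit of the last term as $\eta\to0$ is at most $\mathrm{sing}(T_m)$. Now let $m\to\infty$.
\e

\section{Central Limit Theorem for Independent Sums}

\begin{theorem}\label{main}
Let $X_1,X_2,\dots$ be independent, centered, square integrable vectors in $\R^d$ which satisfy:
\begin{enumerate}
\item Divergent variance condition: $\Sigma_n\to\infty$;
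\item Bounded ratio condition: $\Sigma_{n+1}\preceq K\Sigma_n$ for some $K<\infty$ and all large $n$.
\end{enumerate}
Then the following are equivalent.
\begin{enumerate}[(a)]
\item $D(S_n)\to0$.
\item $h(T_m)>-\infty$ for some $m$, and $\TV(S_n,G)\to0$.
\item $h(T_m)>-\infty$ for some $m$, $S_n\to G$ weakly, and \eqref{F} holds.
\end{enumerate}
Moreover, $\TV(S_n,G)\to0$ if and only if $\mathrm{sing}(T_n)\to0$, $S_n\to G$ weakly, and \eqref{F} holds.
\end{theorem}
\pf Pinsker's inequality gives (a)$\Rightarrow$(b). Theorem \ref{suff} gives (c)$\Rightarrow$(a) and the sufficiency in the last statement. Convergence in total variation clearly implies weak convergence and $\mathrm{sing}(T_n)\to0$. It remains to show that it implies \eqref{F}.

Take $\varepsilon_0$ and $C_0$ from Proposition \ref{RH} with $q=3$. Choose $m$ so that $\Sigma_m\succeq I_d$ and, for all $k\ge m$,
$$\Sigma_{k+1}\preceq K\Sigma_k,\qquad \TV(S_k,G)\le\varepsilon_0/2 .$$
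Put $Y_0=\Sigma_m^{1/2}G$ and $Y_i=X_{m+i}$. Replacing $T_m$ by $Y_0$ keeps the covariance of every later partial sum, and changes its law by at most $\varepsilon_0/2$ in total variation. So Proposition \ref{RH} applies. For all $n>m$, the density of $\Sigma_n^{-1/2}(Y_0+T_n-T_m)$ has $L^3$ norm at most $C_0$.

Since $\Sigma_m\succeq I_d$, the density of $G$ is at most $\sqrt{\det\Sigma_m}$ times that of $Y_0$. Further convolution with the law of $\Sigma_n^{-1/2}T_m$ does not increase the norm. Hence
$$\|p_{n,1}\|_3\le C_0\sqrt{\det\Sigma_m},\qquad n>m .$$
Also, the $L^1$ distance from $p_{n,1}$ to the density of $\mathcal N(0,I_d+\Sigma_n^{-1})$ is at most $2\TV(S_n,G)$. Thus $\|p_{n,1}-\phi\|_1\to0$. The inequality $\|u\|_2^4\le\|u\|_1\|u\|_3^3$ now gives $\|p_{n,1}-\phi\|_2\to0$, and Lemma \ref{L2} gives \eqref{F}.
\e

\begin{remark}
Suppose the summands are i.i.d.\ and some $T_m$ has a density. On each ball we then have $|F_1(t)|\le e^{-a|t|^2}$ for some $a>0$, so \eqref{F} holds by dominated convergence. Thus Theorem \ref{main} contains Barron's theorem. It also converts total variation results into entropic ones. For example, under the assumption for \eqref{bcg}, the condition $s_n^{-3}\sum_{i\le n}\E|X_i|^3\to0$ already implies $D(S_n)\to0$.
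\end{remark}

The bounded ratio condition cannot be weakened.

\begin{proposition}\label{sharp}
Let $0<s_1<s_2<\cdots$ satisfy $\sup_ns_n/s_{n-1}=\infty$. There are independent centered real variables with $\V(T_n)=s_n^2$ and $X_1$ Gaussian, for which $\TV(S_n,G)\to0$ and $\limsup_nD(S_n)=\infty$.
\end{proposition}
\pf Put $r_n=s_n/s_{n-1}$ and $\varepsilon_n=(\ln r_n)^{-1/2}$. Choose an infinite set $A\subset\{2,3,\dots\}$ with $\sum_{n\in A}\varepsilon_n<1$. Let $\sigma_n^2=s_n^2-s_{n-1}^2$, where $s_0=0$. For $n\notin A$ let $X_n\sim\mathcal N(0,\sigma_n^2)$. For $n\in A$ let
$$X_n\sim\varepsilon_n\delta_0+(1-\varepsilon_n)\,\mathcal N\big(0,\sigma_n^2/(1-\varepsilon_n)\big).$$
This law dominates $(1-\varepsilon_n)^{3/2}\mathcal N(0,\sigma_n^2)$, so it is within $2\varepsilon_n$ of $\mathcal N(0,\sigma_n^2)$ in total variation. Replacing all summands after the $m$-th by Gaussians gives
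$$\limsup_n\TV(S_n,G)\le2\sum_{i\in A,\ i>m}\varepsilon_i ,$$
and the right side tends to $0$ as $m\to\infty$.

For $n\in A$ let $B=[-2/r_n,2/r_n]$. Chebyshev's inequality for $T_{n-1}$ gives $\PP(S_n\in B)\ge3\varepsilon_n/4$, while $\PP(G\in B)\le2/r_n$. By data processing,
$$D(S_n)\ge\tfrac34\varepsilon_n\ln(r_n/2)-\ln2,$$
which tends to infinity along $A$.
\e

For the rest of this section $d=1$.

\begin{corollary}\label{LF}
Assume Feller's condition $\max_{i\le n}\sigma_i/s_n\to0$. Then $D(S_n)\to0$ if and only if the following three conditions hold:
\begin{enumerate}
\item Lindeberg condition: $s_n^{-2}\sum_{i\le n}\E[X_i^2;|X_i|>\varepsilon s_n]\to0$ for every $\varepsilon>0$;
\item Finite entropy condition: $h(T_m)>-\infty$ for some $m$;
\item Fourier condition: $s_n\int_{-L}^L|F_n(t)|^2dt\to\sqrt\pi$ for every $L>0$.
\end{enumerate}
\end{corollary}
\pf Feller's condition gives $s_n\to\infty$ and $s_{n+1}/s_n\to1$. By the Lindeberg--Feller theorem, it also makes condition 1 equivalent to weak convergence. Apply Theorem \ref{main}.
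\e

We now return to the setting of \cite{YY}. The restricted Poincar\'e constant $R_X^*$ is the least $R$ such that $\V\,g(X)\le R\,\E g'(X)^2$ for all absolutely continuous $g$ with $\E g(X)^2<\infty$ and $\E g'(X)=0$.

\begin{corollary}\label{poin}
Suppose that the $X_i$ have densities, that $R:=\sup_iR^*_{X_i}<\infty$, and that $s_n\to\infty$. Then $\TV(S_n,G)\to0$. Moreover, $D(S_n)\to0$ if and only if $h(T_m)>-\infty$ for some $m$.
\end{corollary}
\pf Let $X$ be one of the summands, with variance $\sigma^2$ and characteristic function $f$. For Lipschitz $g$, apply the definition of $R_X^*$ to $g(x)-x\E g'(X)$. This gives
\begin{equation}\label{fullP}
\V\,g(X)\le\Big(\sqrt{R\,\V\,g'(X)}+\sigma|\E g'(X)|\Big)^2\le(R+\sigma^2)\,\E g'(X)^2 .
\end{equation}

We first bound $\sigma^2$. Let $x_0$ be a median and $a=\E|X-x_0|$. The function $|x-x_0|$ is admissible, so $\V|X-x_0|\le R$ and $\sigma^2\le a^2+R$. Suppose $a^2\ge16R$. Then
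$$\PP(|X-x_0|<a/2)\le4R/a^2\le1/4 .$$
Let $g$ be $x-x_0$ clipped to $[-a/2,a/2]$. Then $g(X)$ takes each of the values $\pm a/2$ with probability at least $1/4$. By \eqref{fullP},
$$a^2/16\le(2R+a^2)\,4R/a^2\le9R/2 .$$
So in all cases $a^2\le72R$ and $R+\sigma^2\le P:=74R$. In particular the bounded ratio condition holds.

Apply \eqref{fullP} to $\min(x^2,k)$ and let $k\to\infty$. We get $\E X^4\le\sigma^4+4P\sigma^2\le5P\sigma^2$. By Lyapunov's theorem, $S_n\to G$ weakly.

Finally, let $t\ne0$ and write $f(t)=|f(t)|e^{i\vartheta}$. Take $g(x)=x-t^{-1}\sin(tx-\vartheta)$. Both $g'(x)^2$ and $\sin^2(tx-\vartheta)$ are at most $2(1-\cos(tx-\vartheta))$. Therefore
$$\sigma\le\sqrt{\V\,g(X)}+|t|^{-1}\sqrt{\E\sin^2(tX-\vartheta)}\le\big(\sqrt P+|t|^{-1}\big)\sqrt{2(1-|f(t)|)} .$$
It follows that $|F_n(t)|^2\le\exp\{-s_n^2t^2/(1+\sqrt P|t|)^2\}$. Dominated convergence gives \eqref{F}, and Theorem \ref{main} applies.
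\e

Given \eqref{fullP} and the bound on $\sigma^2$, the total variation part can also be reached through Stein kernels; compare \cite{CPU}.

By \eqref{pinsker}, the entropic CLT with $s_n\to\infty$ forces $F_n(t)\to0$ for every $t\neq0$. This is easier to check than \eqref{F}, so we ask when it is enough. For local limit theorems, arithmetic obstructions of this kind were analysed under tightness assumptions by Dolgopyat (2016) \cite{Dol}. Here the answer lies at the scale of Kolmogorov's condition for the law of the iterated logarithm.

Let $\widetilde X_i=X_i-X_i'$, where $X_i'$ is an independent copy of $X_i$. For $c>0$ consider the condition
\begin{equation}\label{Lc}
s_n\to\infty,\qquad \frac1{s_n^2}\sum_{i\le n}\E\Big[\widetilde X_i^2;\ |\widetilde X_i|>\frac{c\,s_n}{\sqrt{\ln\ln s_n}}\Big]\to0 .
\end{equation}

\begin{theorem}\label{lil}
Put
$$c_*=2\Big(\int_0^{2\pi}\frac{1-\cos u}{u}\,du\Big)^{1/2}=3.12\ldots$$
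\begin{enumerate}[(i)]
\item Suppose \eqref{Lc} holds for some $c<c_*$. Then $D(S_n)\to0$ if and only if $h(T_m)>-\infty$ for some $m$ and $F_n(t)\to0$ for every $t\ne0$.
\item For every $c>c_*$ there is a sequence satisfying \eqref{Lc} such that every $h(X_i)$ is finite and $F_n(t)\to0$ for every $t\ne0$, but neither $D(S_n)$ nor $\TV(S_n,G)$ tends to $0$.
\end{enumerate}
\end{theorem}
\pf See Section \ref{secLIL}. \e

We do not decide the case $c=c_*$.

\section{Proof of Proposition \ref{RH}}\label{secRH}

After a linear change of variables we may assume $\Gamma_n=I_d$. In this section $C$ denotes constants depending only on $d,K,q$.

\subsection{Preparation}

Write $\check\kappa$ for the reflection of a measure or density $\kappa$ through the origin. The first lemma is a case of Rota's theorem.

\begin{lemma}[\cite{Rot}]\label{rota}
Let $W_0,\dots,W_n$ be the successive partial sums of independent random vectors, and let $\kappa_k$ be the law of $W_k$. For $a>1$ and $0\le u\in L^a(\R^d)$,
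$$\Big\|\max_k\,\check\kappa_k*\kappa_k*u\Big\|_a\le\frac a{a-1}\|u\|_a .$$
\end{lemma}
\pf For fixed $y$, the variable $(\kappa_k*u)(y-W_n+W_k)$ is the conditional expectation of $u(y-W_n)$ given the summands with index greater than $k$. By Doob's inequality,
$$\E\max_k\big[(\kappa_k*u)(y-W_n+W_k)\big]^a\le\Big(\frac a{a-1}\Big)^a\,\E\,u(y-W_n)^a .$$
Integrate over $y$ and substitute $x=y-W_n$ inside the expectation. Since $\E(\kappa_k*u)(x+W_k)=(\check\kappa_k*\kappa_k*u)(x)$, Jensen's inequality finishes the proof.
\e

Let $p_k$ be the density of $Y_0+\dots+Y_k$, and let $\nu_k$ be the law of $Y_{k+1}+\dots+Y_n$, with $\nu_n=\delta_0$. Thus $p=p_k*\nu_k$ for every $k$. Since $Y_0$ is Gaussian, $p$ is bounded, so $\|p\|_q<\infty$.

Let $\phi_k$ and $g_k=\phi_k*\phi_k$ be the densities of $\mathcal N(0,\Gamma_k)$ and $\mathcal N(0,2\Gamma_k)$. Put
$$|x|_k=|\Gamma_k^{-1/2}x|,\qquad B_k=\{x:|x|_k\le1\}.$$
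The ellipsoids $B_k$ increase with $k$, and their volumes satisfy $|B_{k+1}|\le K^{d/2}|B_k|$.

Fix $r=(1+q)/2$ and define
$$\Pi_k=\check p_k*p_k*g_k,\qquad V=\max_{0\le k\le n}(\Pi_k*p^r)^{1/r}.$$
Add to each $Y_i$ an independent centered Gaussian with the same covariance. The resulting partial sums have densities $p_k*\phi_k$. So Lemma \ref{rota}, with $a=q/r$ and $u=p^r$, gives
\begin{equation}\label{Vq}
\|V\|_q\le C\|p\|_q .
\end{equation}

The next lemma says that, at every location and scale, little of the mass of $p$ lies above a fixed multiple of $V$.

\begin{lemma}\label{local}
There is $A=A(d)$ such that for all $z\in\R^d$ and $0\le k\le n$,
$$\int_{z+3B_k}\big(p(x)-AV(z)\big)_+dx\le C\varepsilon_0^{1-1/r}\,V(z)\,|B_k| .$$
Moreover, $p\le AV(z)$ on $z+3B_0$.
\end{lemma}
\pf If $W$ is centered with covariance $\Gamma_k$, Jensen's inequality gives
$$\E e^{-|x-W|_k^2/4}\ge e^{-(|x|_k^2+d)/4}.$$
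Hence $g_k\le e^{d/4}p_k*g_k$ and $g_k\le e^{d/4}\check p_k*g_k$. Consequently
\begin{equation}\label{kern}
g_k*\nu_k\le e^{d/4}g_k*p,\qquad p_k*g_k\le e^{d/4}\Pi_k,\qquad g_k\le e^{d/2}\Pi_k .
\end{equation}
Put $w_k=(p_k-\phi_k)_+$. Then $w_k\le p_k$, $\int w_k\le\varepsilon_0$, and
\begin{equation}\label{split}
p\le\phi_k*\nu_k+w_k*\nu_k .
\end{equation}

Let $x\in z+3B_k$. For every $y$ we have $|z-y|_k^2\le2|x-y|_k^2+18$, so $\phi_k(x-y)\le2^{d/2}e^{9/2}g_k(z-y)$. By \eqref{kern} and Jensen's inequality,
\begin{equation}\label{first}
(\phi_k*\nu_k)(x)\le A\,(\Pi_k*p)(z)\le AV(z),\qquad A=2^{d/2}e^{9/2+3d/4}.
\end{equation}
Since $w_0=0$, this proves the last assertion.

For the second term of \eqref{split}, note that $\mathbf 1_{3B_k}\le C|B_k|g_k$. Using \eqref{kern} and H\"older's inequality, we get
\begin{align*}
\frac1{|B_k|}\int_{z+3B_k}w_k*\nu_k
&\le C\,(w_k*g_k*\nu_k)(z)\le C\,(w_k*g_k*p)(z)\\
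&\le C\varepsilon_0^{1-1/r}\big[(w_k*g_k*p^r)(z)\big]^{1/r}
\le C\varepsilon_0^{1-1/r}V(z).
\end{align*}
The last step uses $w_k*g_k\le p_k*g_k\le e^{d/4}\Pi_k$. Together with \eqref{split} and \eqref{first}, this proves the lemma.
\e

\subsection{Proof of (\ref{RHeq})}

Put $\lambda_0=\|V\|_q|B_n|^{-1/q}$, and recall that $B_n$ is the Euclidean unit ball. Fix $\lambda>\lambda_0$ and let
$$\Omega=\{V>\lambda\},\qquad E=\{p>A\lambda\}.$$
By Markov's inequality $|\Omega|<|B_n|$, so no translate of $B_n$ lies in $\Omega$. On the other hand, for $x\in E$ the last assertion of Lemma \ref{local} gives $x+B_0\subset\Omega$. So there is a largest index $k(x)$ with $x+B_{k(x)}\subset\Omega$, and $k(x)<n$.

From the sets $x+B_{k(x)}$, $x\in E$, select disjoint ones $x_j+B_{k_j}$ one at a time, always with the largest index still available. The selection stops after finitely many steps, because each set has volume at least $|B_0|$ and lies in $\Omega$. Every set $x+B_{k(x)}$ meets a selected set with $k_j\ge k(x)$, and then $x\in x_j+2B_{k_j}$.

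By the maximality of $k_j=k(x_j)$, there is $z_j\in x_j+B_{k_j+1}$ with $V(z_j)\le\lambda$. The sets $z_j+3B_{k_j+1}$ cover $E$. Lemma \ref{local} and the bound $|B_{k+1}|\le K^{d/2}|B_k|$ now give
\begin{equation}\label{level}
\int(p-A\lambda)_+\le C\varepsilon_0^{1-1/r}\lambda\sum_j|B_{k_j+1}|\le C\varepsilon_0^{1-1/r}\lambda\,|\{V>\lambda\}| .
\end{equation}

We insert this in the identity
$$\|p\|_q^q=q(q-1)A^{q-1}\int_0^\infty\lambda^{q-2}\int\big(p(x)-A\lambda\big)_+dx\,d\lambda .$$
For $\lambda\le\lambda_0$ the inner integral is at most $1$, and for $\lambda>\lambda_0$ we use \eqref{level}. With \eqref{Vq} this yields
$$\|p\|_q^q\le q(A\lambda_0)^{q-1}+C\varepsilon_0^{1-1/r}\|V\|_q^q\le C_1\|p\|_q^{q-1}+C_2\,\varepsilon_0^{1-1/r}\|p\|_q^q ,$$
where $C_1,C_2$ depend only on $d,K,q$. Choose $\varepsilon_0$ with $C_2\varepsilon_0^{1-1/r}\le1/2$. Since $\|p\|_q$ is finite, we conclude that $\|p\|_q\le2C_1$.
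\e

\section{Proof of Theorem \ref{lil}}\label{secLIL}

\subsection{Preparation}

Assume \eqref{Lc}. It implies Lindeberg's condition for the $\widetilde X_i$, and hence $\max_{i\le n}\sigma_i/s_n\to0$. On the event $\{|X_i|>\varepsilon s_n,\ |X_i'|\le\varepsilon s_n/2\}$ we have $|\widetilde X_i|\ge|X_i|/2$. Also $\PP(|X_i'|\le\varepsilon s_n/2)\to1$ uniformly in $i\le n$. So the $X_i$ satisfy Lindeberg's condition too. In particular $S_n\to G$ weakly, $s_{n+1}/s_n\to1$, and Theorem \ref{main} applies.

Put
$$\psi_{k,n}(t)=\sum_{k<i\le n}\E(1-\cos t\widetilde X_i),\qquad\text{so that}\qquad|F_n|^2\le e^{-\psi_{0,n}} .$$
For large $y$ let $N(y)=\max\{k:s_k\le c^{-1}y\sqrt{\ln\ln y}\}$. Finally let
$$k_j=N(2^j),\qquad \Theta_j=\{t:2^{-j-1}<|t|\le2^{-j}\}.$$

\begin{lemma}\label{damp}
Suppose $c<c_*$. There are $\theta\in(0,1)$, $\beta>1$, an integer $b\ge4$ and constants $a,C>0$ such that $H_{k,n}:=e^{-\theta\psi_{k,n}}$ satisfies, for all large $j$,
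\begin{align}
H_{k_{j-b},k_{j+b}}(t)&\le Cj^{-\beta},&&t\in\Theta_j,\label{shell}\\
H_{k_{j-b},k_{j-b+1}}(t)&\le\exp(-as_{k_j}^2t^2),&&|t|\le2^{-j}.\label{centre}
\end{align}
\end{lemma}
\pf As $y\to\infty$ we have $s_{N(y)}\sim c^{-1}y\sqrt{\ln\ln y}$. Hence the truncation level in \eqref{Lc} at $n=N(y)$ is asymptotic to $y$. For fixed $0<u<v<w<2\pi$ it follows that
$$\sum_{N(uy)<i\le N(vy)}\E\big[\widetilde X_i^2;|\widetilde X_i|\le wy\big]\sim\frac{2(v^2-u^2)}{c^2}\,y^2\ln\ln y .$$
The function $(1-\cos x)/x^2$ decreases on $(0,2\pi]$. So, uniformly in $|t|\le1/y$,
\begin{equation}\label{block}
\psi_{N(uy),N(vy)}(t)\ge(1+o(1))\,\frac{1-\cos w}{w^2}\,\frac{2(v^2-u^2)}{c^2}\,t^2y^2\ln\ln y .
\end{equation}

Take $y=1/|t|$. Add \eqref{block} over the cells $[u,v]$ of a fixed fine partition of $[2^{-b},2\pi-2^{-b}]$, each time with $w$ close to $v$. The total coefficient of $\ln\ln y$ can be made arbitrarily close to
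$$\frac4{c^2}\int_0^{2\pi}\frac{1-\cos u}u\,du=\frac{c_*^2}{c^2}>1 .$$
Thus there are $b\ge4$, $\theta<1$ and $\beta>1$ with $\theta\psi_{N(2^{-b}y),N(2\pi y)}(t)\ge\beta\ln\ln y$ for all small $t\ne0$. For $t\in\Theta_j$ we have $2^j\le y<2^{j+1}$, and \eqref{shell} follows.

For \eqref{centre}, use \eqref{block} with $y=2^j$, $u=2^{-b}$, $v=2^{1-b}$ and $w=1$.
\e

\subsection{Proof of (i)}

Necessity was noted before the theorem. For sufficiency we verify \eqref{F}. Each $H_{k,n}$ is a positive compound Poisson characteristic function, so Lemma \ref{pd} applies to it.

Let $j_0$ be a large integer, fixed below. For large $n$ let $J$ be the largest integer with $k_{J+b}\le n$. Then $J\to\infty$ and $s_n\le Cs_{k_J}$. Define
$$Q_j=s_n\int_{|t|\le2^{-j}}H_{k_{j-b},n}(t)\,dt,\qquad j_0\le j<J+2b .$$
By \eqref{centre}, $Q_j\le C$ for $J\le j<J+2b$. For $j_0\le j\le l<J$, \eqref{shell} and Lemma \ref{pd} give
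\begin{equation}\label{rec}
s_n\int_{\Theta_l}H_{k_{j-b},n}\le Cl^{-\beta}s_n\int_{|t|\le2^{-l}}H_{k_{l+b},n}\le C'l^{-\beta}Q_{l+2b},
\end{equation}
where $C'$ does not depend on $n$ or $j_0$. Hence
$$Q_j\le Q_J+C'\sum_{l=j}^{J-1}l^{-\beta}Q_{l+2b},\qquad j_0\le j<J .$$
Fix $j_0$ so that $C'\sum_{l\ge j_0}l^{-\beta}\le1/2$. Then $\max_jQ_j$ is bounded uniformly in $n$.

Now fix $L>0$ and $j\ge j_0$ with $2^{-j}<L$. We split $s_n\int_{-L}^L|F_n|^2$ into three parts.
\begin{itemize}
\item The part over $|t|\le2^{-J}$ tends to $\sqrt\pi$. Indeed $s_n2^{-J}\to\infty$ and $F_n(u/s_n)\to e^{-u^2/2}$, while \eqref{centre} at index $J$ provides a Gaussian majorant.
\item The part over $2^{-J}<|t|\le2^{-j}$ is at most $C\sum_{l\ge j}l^{-\beta}$, by \eqref{rec}.
\item The part over $2^{-j}<|t|\le L$ tends to $0$. To see this, use $|F_n|^2\le|F_n|^{2-2\theta}H_{0,n}$. By Lemma \ref{pd} and the bound on $Q_{j_0}$, the quantity $s_n\int_{-L}^LH_{0,n}$ is bounded. The functions $|F_n|$ decrease to $0$ on $\{2^{-j}\le|t|\le L\}$, and the convergence is uniform by Dini's theorem.
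\end{itemize}
Letting $n\to\infty$ and then $j\to\infty$ proves \eqref{F}.
\e

\subsection{Proof of (ii)}

We take jumps of nearly the largest size that \eqref{Lc} permits, placed on coarser and coarser lattices. Fix $c'\in(c_*,c)$. For an integer $M\ge2$ put
$$\beta_M=\frac1{c'^2}\Big(\frac{4\pi^2}{M^2}+\sum_{l=1}^{M-1}\frac{2(2l+1)}{l^2}\Big(1-\cos\frac{2\pi l}M\Big)\Big).$$
By convergence of Riemann sums, $\beta_M\to c_*^2/c'^2<1$. Fix $M$, $\alpha\in(0,1/4)$ and $\beta'$ such that $\beta_M/(1-4\alpha)<\beta'<1$.

Arrange the summands in blocks $(j,l)$, where $j\ge2$ and $1\le l<M$, in lexicographic order. Block $(j,l)$ consists of
$$N_{j,l}=\Big\lceil\frac{(2l+1)\ln j}{c'^2\,l^2\,\alpha(1-\alpha)}\Big\rceil$$
independent copies of $lM^j(\xi-\alpha)+U$. Here $\xi$ is Bernoulli with parameter $\alpha$, and $U$ is independent and uniform on $[-1,1]$. Every summand has finite entropy, and $|F_n(t)|\le|\sin t/t|^n\to0$ for $t\ne0$.

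Since $2l+1=(l+1)^2-l^2$, the total variance before block $(j,l)$ is
\begin{equation}\label{var}
(1+o(1))\,c'^{-2}\,l^2M^{2j}\ln j,\qquad j\to\infty .
\end{equation}
In that block $|\widetilde X_i|\le lM^j+2$. As $c'<c$ and $s/\sqrt{\ln\ln s}$ is eventually increasing, the sum in \eqref{Lc} is zero for all large $n$.

Let $n$ be the last index of block $(J,M-1)$, so that $n=O(J\ln J)$. Put
$$\Psi(t)=2\alpha(1-\alpha)\sum_{j=2}^J\sum_{l=1}^{M-1}N_{j,l}\big(1-\cos(tlM^j)\big).$$
We have $|\E e^{iu\xi}|^2=1-2\alpha(1-\alpha)(1-\cos u)$, and $1-x\ge e^{-x/(1-4\alpha)}$ for $0\le x\le4\alpha$. Therefore
\begin{equation}\label{lower}
|F_n(t)|^2\ge\Big(\frac{\sin t}t\Big)^{2n}\exp\Big(-\frac{\Psi(t)}{1-4\alpha}\Big).
\end{equation}

For $J/2\le j<J$ let $t_j=2\pi M^{-j-1}$. Blocks with first index greater than $j$ contribute nothing to $\Psi(t_j)$. Those with first index less than $j$ contribute at most $t_j^2$ times their total variance. By \eqref{var} and the definition of $\beta_M$,
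$$\Psi(t_j)\le(\beta_M+o(1))\ln J .$$
Since $2(1-\cos x)=|1-e^{ix}|^2$, the function $\sqrt\Psi$ is subadditive. Also $\Psi(t)\le s_n^2t^2$. So the same bound on $\Psi$ holds throughout the interval $|t-t_j|\le1/s_n$.

For large $J$ these intervals are disjoint and lie in $[-1,1]$. On them $t=O(M^{-J/2})$, so the first factor in \eqref{lower} tends to $1$ uniformly. Hence $|F_n|^2\ge J^{-\beta'}$ there for large $J$, and
$$s_n\int_{-1}^1|F_n|^2\ge2\lfloor J/2\rfloor J^{-\beta'}\to\infty .$$
Thus \eqref{F} fails. By Theorem \ref{main}, neither $\TV(S_n,G)$ nor $D(S_n)$ tends to $0$.
\e

\end{document}
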